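\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,enumerate}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\A}{\bm{A}}
\newcommand{\G}{\bm{G}}
\newcommand{\I}{\bm{I}}
\newcommand{\x}{\bm{x}}
\newcommand{\y}{\bm{y}}
\newcommand{\z}{\bm{z}}
\newcommand{\va}{\bm{a}}
\newcommand{\vb}{\bm{b}}
\newcommand{\vu}{\bm{u}}
\newcommand{\vv}{\bm{v}}
\newcommand{\vxi}{\bm{\xi}}
\newcommand{\vs}{\bm{\sigma}}
\newcommand{\one}{\bm{1}}
\newcommand{\Sp}{\mathcal{S}_{\omega,s}}

\begin{document}
\title{The Price of Sorting in Iterative Hard Weighted Thresholding}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Jo's Iterative Hard Weighted Thresholding (IHWT) algorithm recovers weighted sparse signals under a weighted Restricted Isometry Property. Its guarantees assume that a knapsack problem is solved exactly at each step, whereas its implementation sorts the coordinates and truncates the list. We determine how much of the theory survives this substitution, and how much any other sorting rule can restore, when the step size is one and the iterates stay within the sparsity budget $s$. If the squared weights are bounded by an integer $W\geq 9$, the sharp restricted isometry threshold of order $3s$ is $(\sqrt{\rho^2+4}-\rho)/2$, where $\rho=\sqrt{W+1}$ for Jo's rule and $\rho=W^{1/4}$ for the best sorting rule. The loss persists for Gaussian matrices. For the weights $j^{\alpha/2}$ with $0<\alpha\leq1$, recovery of every signal from every starting point takes $\Theta(p)$ measurements with the exact projection, where $p=s^{1/(1+\alpha)}$. We prove that it takes $\Theta(p^{4/3})$ with the best sorting rule and $\Theta(p\sqrt s+s\log s)$ with Jo's rule. Exceeding the budget by one atom removes the loss.
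\end{abstract}

\section{Introduction}
Weighted sparsity, introduced by Rauhut and Ward \cite{RW}, charges $\omega_j^2$ for the use of the $j$th atom and limits the total charge to $s$. Growing weights reduce the number of possible supports, and with it the number of measurements needed for recovery. Jo \cite{Jo} extended Iterative Hard Thresholding (IHT) \cite{BD} to this model and proved that the resulting algorithm, IHWT, converges linearly when the weighted restricted isometry constant satisfies $\delta_{\omega,3s}<1/\sqrt{32}$.

Each step of IHWT projects a vector $\va$ onto the weighted sparse vectors, which is a knapsack problem. The experiments in \cite{Jo} therefore use a surrogate from \cite{RW}: list the atoms by decreasing $|a_j|/\omega_j$ and stop when the next one does not fit. No guarantee is given for this version. It is natural to hope that the guarantees extend to it, perhaps after a better choice of the sorting key. We show that they do not, and we measure the loss. Our contributions are the following.
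\begin{enumerate}
\item For squared weights bounded by an integer $W\geq9$, we find the exact restricted isometry threshold of the surrogate, and the exact optimum over all sorting rules (Theorem \ref{thm:rip}). A sorting rule may score each atom by its own nonlinear function and may spend any leftover budget arbitrarily. Both thresholds tend to zero as $W$ grows, however large $s$ is. The counterexamples are noiseless and start from $\x^0=\bm0$.
\item For Gaussian matrices and the weights $\omega_j=j^{\alpha/2}$, $0<\alpha\leq1$, we determine up to constants the number of measurements needed to recover every signal from every starting point (Theorem \ref{thm:gauss}). For $\omega_j=\sqrt j$, the running example of \cite{Jo}, the orders are
$$
s^{1/2}\ \text{(exact projection)},\qquad s^{2/3}\ \text{(best sorting rule)},\qquad s\log s\ \text{(surrogate)}.
$$
The last of these exceeds the number of unknowns.
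\item For $\omega_j=\sqrt j$ and $m$ Gaussian measurements with $\sqrt s\ll m\ll s$, we show that the surrogate, started from zero, fails with high probability on one fixed signal with two nonzero entries (Proposition \ref{prop:zero}).
\end{enumerate}
These results concern the iteration of \cite{Jo}, which has unit step size and stays within the budget. They are lower bounds for a method, and the recovery problem itself is not hard: one extra atom repairs the surrogate (Proposition \ref{prop:repair}).

The closest negative result that we know is due to Hegde, Indyk and Schmidt \cite{HIS}. They showed that model-based IHT can fail with an adversarial approximate projection, which returns zero on the input it meets, and they designed other algorithms that tolerate approximation. M\k{a}dry, Mitrovi\'c and Schmidt \cite{MMS} noted that an approximate projection can forfeit the sample complexity of a model by enlarging the model. Our bounds cover a whole class of rules that do not enlarge the model, and they are matched by upper bounds. Our contraction estimate adapts the analysis of hard thresholding by Shen and Li \cite{SL} and Zhao and Luo \cite{ZL}; see \cite{TAG} for general projections. The conflict between one large item and many small ones is the classical obstruction to greedy packing \cite{KPP}, and a square-root compromise between them appears in \cite{LOS}.

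Section 2 fixes definitions. Section 3 treats restricted isometry thresholds, Section 4 treats Gaussian matrices, and Section 5 lists open problems.

\section{Weighted Sparsity and Sorting Rules}
We use the framework of \cite{RW}. Each atom $j\in[N]$ has a weight $\omega_j\geq1$. Put $w_j=\omega_j^2$ and $\omega(S)=\sum_{j\in S}w_j$. A set $S$ is \emph{admissible} if $\omega(S)\leq s$, and $\Sp$ is the set of vectors in $\mathbb C^N$ with admissible support. We always assume $s\geq2\|\omega\|_\infty^2$, as in the strongest guarantee of \cite{Jo}. We write $\va_S$ for $\va$ with its entries outside $S$ set to zero, $\one_S$ for the indicator vector of $S$, and $\one_j$ for $\one_{\{j\}}$. For an $m\times N$ matrix $\A$, let
$$
\G=\A^*\A-\I,\qquad \delta_{\omega,t}=\max_{\omega(T)\leq t}\|\G_{T\times T}\|_2 .
$$

A \emph{thresholding rule} assigns an admissible set $Q(\va)$ to each $\va\in\mathbb C^N$. It defines the iteration
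\begin{equation}\label{iter}
\va^{n+1}=\x^n+\A^*(\y-\A\x^n),\qquad \x^{n+1}=\va^{n+1}_{Q(\va^{n+1})}.
\end{equation}
The rule \emph{succeeds} with $\A$ if $\x^n\to\x$ whenever $\x,\x^0\in\Sp$ and $\y=\A\x$. The \emph{exact rule} maximizes $\|\va_Q\|_2$ and gives IHWT.

\begin{definition}
A thresholding rule is a \emph{sorting rule} if there are increasing bijections $\varphi_1,\dots,\varphi_N$ of $[0,\infty)$ with the following property. For every $\va$, the set $Q(\va)$ contains the longest admissible initial segment of a list of the atoms by nonincreasing \emph{score} $\varphi_j(|a_j|)$.
\end{definition}

The \emph{surrogate} of \cite[Section 4.2]{Jo} uses the scores $|a_j|/\omega_j$ and keeps only the initial segment. The \emph{skipping rule} with parameters $g_j\geq1$ uses the scores $|a_j|/\sqrt{g_j}$, runs through the whole list, and keeps each atom that still fits. We write $g(S)=\sum_{j\in S}g_j$.

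Our lower bounds use just one property of a general sorting rule. Call $\gamma_j=\varphi_j^{-1}(1)$ the \emph{level} of atom $j$. Then
\begin{equation}\label{level}
B\text{ admissible},\quad |a_j|>\gamma_j\ (j\in B),\quad |a_j|<\gamma_j\ (j\notin B)\quad\Longrightarrow\quad B\subseteq Q(\va).
\end{equation}

We record two identities. If $\y=\A\x+\bm e$, then
\begin{equation}\label{noise}
\va^{n+1}=\x+\vxi^{n+1},\qquad \vxi^{n+1}=\G(\x-\x^n)+\A^*\bm e.
\end{equation}
If $\va=\x+\vxi$, $S=\operatorname{supp}(\x)$ and $Q=Q(\va)$, then the set $D=S\setminus Q$ of \emph{dropped} atoms satisfies
\begin{equation}\label{split}
\x-\va_Q=\x_D-\vxi_Q=\va_D-\vxi_{S\cup Q}.
\end{equation}

\section{Sorting Rules: Under Restricted Isometry}
\subsection{Intuition and Background}
The exact rule satisfies $\|\va_{S\setminus Q}\|_2\leq\|\va_{Q\setminus S}\|_2$ for every admissible $S$. Whatever it drops from the signal is thus paid for by an equal amount of noise. A sorting rule can violate this inequality in two ways. If it favors light atoms, a little noise on one light atom can shut out a large heavy atom. If it does not, noise on one heavy atom can shut out many light atoms.

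For $\rho>0$, let
$$
\Delta(\rho)=\frac{\sqrt{\rho^2+4}-\rho}{2}
$$
be the positive solution of $1/\Delta-\Delta=\rho$. This function is decreasing and asymptotic to $1/\rho$. The value $\Delta(1)=(\sqrt5-1)/2$ is the bound obtained for IHT in \cite{ZL}.

\begin{theorem}\label{thm:rip}
Let $W\geq9$ be an integer, and consider pairs $(\omega,s)$ with $\|\omega\|_\infty^2\leq W\leq s/2$.
\begin{enumerate}[(a)]
\item Let $\rho=\sqrt{W+1}$ for the surrogate, and $\rho=W^{1/4}$ for the skipping rule with $g_j=\max\{1,\lceil w_j\rceil/\sqrt W\}$. If $\delta=\delta_{\omega,3s}<\Delta(\rho)$, then for all $\x,\x^0\in\Sp$ and $\y=\A\x+\bm e$,
\begin{equation}\label{rate}
\|\x-\x^n\|_2\leq\Big(\frac{\delta}{\Delta(\rho)}\Big)^n\|\x-\x^0\|_2+\frac{\sqrt{1+\delta}}{\Delta(\rho)-\delta}\|\bm e\|_2.
\end{equation}
\item For every $\varepsilon>0$ there are such a pair, with $s$ as large as desired, a matrix with $\delta_{\omega,3s}<\Delta(\sqrt{W+1})+\varepsilon$, and $\x\in\Sp$ for which the surrogate, with $\y=\A\x$ and $\x^0=\bm0$, gives $\x^1=\x^2=\dots\neq\x$.
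\item There is such a pair, with $s$ as large as desired, for which every sorting rule fails in the same way, for every $\varepsilon>0$, on some matrix with $\delta_{\omega,3s}<\Delta(W^{1/4})+\varepsilon$.
\end{enumerate}
\end{theorem}

We have $\Delta(\rho)=1/\sqrt{32}$ at $\rho^2=961/32$. Hence Theorems 3.4 and 3.6 of \cite{Jo} do not extend to the surrogate once $W\geq30$, and they extend to no sorting rule once $W\geq902$.

\subsection{Performance Guarantees}
The hypothesis of the next lemma is close to the notion of a certified solution in \cite{MM}. For $\rho=1$ its proof is the argument of \cite{ZL}.

\begin{lemma}\label{lem:exchange}
Suppose that for every $\va$ and every admissible $S$ there is an admissible set $F\supseteq Q(\va)\setminus S$, disjoint from $S$, with $\|\va_{S\setminus Q(\va)}\|_2\leq\rho\|\va_F\|_2$. Then \eqref{rate} holds whenever $\delta_{\omega,3s}<\Delta(\rho)$.
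\end{lemma}
\begin{proof}
Take $\va=\va^{n+1}$, $\vxi=\vxi^{n+1}$ and $S=\operatorname{supp}(\x)$. Since $\va_F=\vxi_F$, we have $\|\x_D\|_2\leq\|\vxi_D\|_2+\rho\|\vxi_F\|_2$. The matrix $\left(\begin{smallmatrix}1&\rho\\0&1\end{smallmatrix}\right)$ has norm $1/\Delta(\rho)>1$, so \eqref{split} gives
$$
\|\x-\x^{n+1}\|_2^2\leq(\|\vxi_D\|_2+\rho\|\vxi_F\|_2)^2+\|\vxi_F\|_2^2+\|\vxi_{S\cap Q}\|_2^2\leq\Delta(\rho)^{-2}\|\vxi_{S\cup F}\|_2^2.
$$
As $\omega(S\cup F\cup\operatorname{supp}(\x^n))\leq3s$, identity \eqref{noise} gives $\|\vxi_{S\cup F}\|_2\leq\delta\|\x-\x^n\|_2+\sqrt{1+\delta}\|\bm e\|_2$. Summing a geometric series finishes the proof.
\end{proof}

In particular, \eqref{rate} holds for the exact rule with $\rho=1$.

\begin{proof}[Proof of Theorem \ref{thm:rip}(a)]
We verify the hypothesis of Lemma \ref{lem:exchange}. We may assume that $D=S\setminus Q$ is nonempty.

For the surrogate, let $l$ be the first rejected atom and $\tau$ its score. Scores are at least $\tau$ on $Q$ and at most $\tau$ on $D$. From $\omega(Q)+w_l>s\geq\omega(S)$ we get $\omega(D)<\omega(Q\setminus S)+w_l$. If $Q\subseteq S$, then $l\notin S$ and $\|\va_D\|_2^2\leq\tau^2w_l=|a_l|^2$, so we take $F=\{l\}$. Otherwise we take $F=Q\setminus S$. Then $\omega(F)\geq1$, and
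$$
\|\va_D\|_2^2\leq\tau^2(\omega(F)+W)\leq(W+1)\|\va_F\|_2^2.
$$

For the skipping rule, take $F=Q\setminus S$ and put $R=\sqrt W\geq3$. For $t>0$, let $D_t$ and $F_t$ consist of the atoms of $D$ and $F$ whose squared score exceeds $t$. Since $\|\va_D\|_2^2=\int_0^\infty g(D_t)\,dt$, and likewise for $F$, it suffices to show that $g(D_t)\leq Rg(F_t)$.

Assume $D_t\neq\emptyset$. When an atom $j\in D_t$ was rejected, the atoms already kept lay in $(S\setminus D)\cup F_t$. Therefore
\begin{equation}\label{reject}
\omega(F_t)>\omega(D_t\setminus\{j\})\qquad\text{for every }j\in D_t.
\end{equation}
In particular $F_t\neq\emptyset$. As $1\leq g_j\leq R$, this settles the case $|D_t|=1$. For the other cases, note that $Rg(F_t)\geq\lceil\omega(F_t)\rceil$. If $g_j=1$ on all of $D_t$, then \eqref{reject} gives $|D_t|-1<\omega(F_t)$, so $g(D_t)\leq\lceil\omega(F_t)\rceil$.

Finally, let $|D_t|\geq2$ and suppose that an atom $l\in D_t$ with largest parameter has $g_l>1$. Any atom with $g_j>1$ has $\lceil w_j\rceil\geq4$, hence $g_j\leq4w_j/9$. Thus $g_j\leq w_j$ for all atoms, and $g_j+g_l\leq w_l$ for any $j\in D_t\setminus\{l\}$. For such a $j$ we obtain $g(D_t)\leq\omega(D_t\setminus\{j\})<\omega(F_t)$.
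\end{proof}

\subsection{Matching Counterexamples}
We first show how to turn one bad decision of a rule into an instance on which the iteration repeats that decision forever.

\begin{lemma}\label{lem:stuck}
Let $C,D,F$ be disjoint nonempty sets with $C\cup D$ admissible. Let $\va$ be a real vector with support $C\cup D\cup F$ such that $\va_{Q(\va)}=\va_{C\cup F}$, and put
$$
\beta=\|\va_F\|_2\sqrt{1+\|\va_F\|_2^2/\|\va_C\|_2^2}.
$$
Then there are a real matrix with $\|\G\|_2=\Delta(\|\va_D\|_2/\beta)$ and $\x\in\Sp$ such that the noiseless iterates from $\x^0=\bm0$ satisfy $\x^n=\va_{C\cup F}\neq\x$ for all $n\geq1$.
\end{lemma}
\begin{proof}
Let $\delta=\Delta(\|\va_D\|_2/\beta)<1$ and $t=\beta/\delta$, so that $t(1-\delta^2)=\|\va_D\|_2$. The vectors
$$
\z=\va_{C\cup F},\qquad \vu=\frac{\va_D}{\|\va_D\|_2},\qquad \vb=\frac1t\Big(\va_F-\frac{\|\va_F\|_2^2}{\|\va_C\|_2^2}\va_C\Big)
$$
are mutually orthogonal, and $\|\vb\|_2=\delta$. Set
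$$
\G=\vu\vb^*+\vb\vu^*,\qquad \A=(\I+\G)^{1/2},\qquad \x=\z+t(\vu-\vb).
$$
Then $\|\G\|_2=\delta$ and $\x$ is supported on $C\cup D$. Moreover $\A^*\A\z=\z$ and $\A^*\A(\x-\z)=t(1-\delta^2)\vu=\va_D$. Consequently the gradient step in \eqref{iter} produces $\va$ both from $\bm0$ and from $\z$, and the rule maps $\va$ to $\z$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:rip}(b) and (c)]
Let $C$ be any set of at least $W$ atoms of weight one, on which $\va$ takes a large value $M$. Let $\eta>0$ be small. Note that $\beta\to\|\va_F\|_2$ as $M\to\infty$.

For (b), add atoms $i,h,l$ with $w_i=1+\eta$, $w_h=W$ and $w_l=1$, and let $s=|C|+W+1$. Put $a_i=1+\eta$, $a_h=\sqrt W$ and $a_l=1-\eta$. The surrogate lists the atoms as $C,i,h,l$ and keeps $C\cup\{i\}$. Lemma \ref{lem:stuck} applies with $F=\{i\}$ and $D=\{h,l\}$, and $\|\va_D\|_2/\beta\to\sqrt{W+1}$ as $M\to\infty$ and $\eta\to0$.

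For (c), add a set $L$ of $W$ atoms of weight one and an atom $h$ with $w_h=W$, and let $s=|C|+W$. Given a sorting rule, let $i\in L$ have the smallest level in $L$. Choose
$$
(F,D)=\begin{cases}(\{i\},\{h\})&\text{if }\gamma_h\geq W^{1/4}\gamma_i,\\ (\{h\},L)&\text{otherwise.}\end{cases}
$$
Put $a_j=(1+\eta)\gamma_j$ on $F$, $a_j=(1-\eta)\gamma_j$ on $D$, and $a_j=0$ outside $C\cup D\cup F$. By \eqref{level} the rule keeps $C\cup F$, after which no atom of $D$ fits. In both cases $\|\va_D\|_2/\|\va_F\|_2\geq W^{1/4}(1-\eta)/(1+\eta)$, and Lemma \ref{lem:stuck} gives the claim.
\end{proof}

These examples rely on the budget being strict. Allowing a larger model, as in \cite{HIS}, avoids them, and here a very small enlargement is enough.

\begin{prop}\label{prop:repair}
Modify the surrogate so that it also keeps the first atom that does not fit. Then \eqref{rate} holds with $\rho=1$, provided $\delta=\delta_{\omega,3s+2\|\omega\|_\infty^2}<\Delta(1)$.
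\end{prop}
\begin{proof}
If $D\neq\emptyset$, then $\omega(Q)>s\geq\omega(S)$, so $\omega(Q\setminus S)>\omega(D)$. The ordering of the scores gives $\|\va_D\|_2\leq\|\va_{Q\setminus S}\|_2$. The proof of Lemma \ref{lem:exchange} now applies with $F=Q\setminus S$, since each kept set has $\omega(Q)\leq s+\|\omega\|_\infty^2$.
\end{proof}

\section{Sorting Rules: Under Gaussian Measurements}
The matrices of Section 3 were built to defeat a given rule. We now consider Gaussian matrices, which are the ones used in the experiments of \cite{Jo}. Fix $\alpha\in(0,1]$ and let
$$
w_j=j^\alpha,\qquad N=\lfloor(s/2)^{1/\alpha}\rfloor,\qquad \theta=\frac1{1+\alpha},\qquad p=s^\theta .
$$
Thus we use all atoms with $w_j\leq s/2$, and the largest admissible sets have $\Theta(p)$ elements. The entries of $\A\in\mathbb R^{m\times N}$ are independent $\mathcal N(0,1/m)$ variables. ``With high probability'' means with probability tending to one as $s\to\infty$. Constants hidden in $\lesssim$ and $O(\cdot)$ depend only on $\alpha$.

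\begin{theorem}\label{thm:gauss}
There are constants $c,K>0$, depending only on $\alpha$, such that each of the following holds with high probability.
\begin{enumerate}[(a)]
\item The exact rule succeeds if $m\geq Kp$. No thresholding rule succeeds if $m<\lfloor p\rfloor$.
\item The skipping rule with $g_j=\min\{p^{2/3},\max\{1,pw_j/s\}\}$ succeeds if $m\geq Kp^{4/3}$. No sorting rule succeeds if $m\leq cp^{4/3}$, even if it is chosen with knowledge of $\A$.
\item The surrogate succeeds if $m\geq K(p\sqrt s+s\log s)$. It does not succeed if $m\leq c(p\sqrt s+s\log s)$.
\end{enumerate}
\end{theorem}

Ordinary IHT with sparsity $\Theta(p)$ recovers all of $\Sp$ from $O(p\log s)$ Gaussian measurements \cite{BD,ZL}. In this worst-case sense, every sorting rule is worse than ignoring the weights altogether.

The exponent $4/3$ arises as follows. Let $\gamma$ be the level of the light atoms and let $h$ be a heavy atom. If $h$ is dropped, it causes relative errors of size $m^{-1/2}$ on about $p$ light atoms, and these can add up to $p/m$ on one further light atom. To prevent that atom from shutting out $h$, the rule needs $\gamma_h/\gamma\lesssim m/p$. On the other hand, $p$ dropped light atoms can add up to $p/\sqrt m$ on $h$, so the rule also needs $\gamma_h/\gamma\gtrsim p/\sqrt m$. The two requirements are compatible only when $m\gtrsim p^{4/3}$.

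\subsection{Restricted Isometry at Every Scale}
The first $\lfloor p\rfloor$ atoms form an admissible set. If $m<\lfloor p\rfloor$, this set supports a nonzero $\x$ with $\A\x=\bm0$, and the iterates from zero remain zero. Every rule then fails, so \emph{from now on we assume $m\geq p/2$}. Put
$$
\mu=\sqrt{(\log s)/m},\qquad \nu=\sqrt{p/m}.
$$
Call a set \emph{$u$-small} if deleting at most ten of its atoms leaves a set $T$ with $\omega(T)\leq u$.

\begin{lemma}\label{lem:scales}
If $\omega(T)\leq u$, then $|T|\lesssim u^\theta$. With high probability, for all $u\in[1,4s]$ and all $u$-small $T$,
$$
\|\G_{T\times T}\|_2\lesssim\mu+\sqrt{u^\theta/m}.
$$
\end{lemma}
\begin{proof}
The first claim follows from $\omega(T)\geq|T|^{1+\alpha}/2$. For any $t>0$, the number of sets with $\omega(T)\leq u$ is at most
$$
e^{tu}\prod_{j\geq1}(1+e^{-tj^\alpha})\leq\exp\big(tu+\Gamma(1+1/\alpha)t^{-1/\alpha}\big).
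$$
Taking $t=u^{\theta-1}$ shows that there are at most $\exp(O(u^\theta+\log s))$ sets that are $u$-small. By the standard bound on extreme singular values \cite[Theorem II.13]{DS}, a fixed $T$ satisfies $\|\G_{T\times T}\|_2\leq2\zeta+\zeta^2$ with $\zeta=(\sqrt{|T|}+r)/\sqrt m$, except with probability $2e^{-r^2/2}$. Let $r^2$ be a large multiple of $u^\theta+\log s$, and take a union bound over $T$ and over powers of two $u\leq8s$. Since $m\geq p/2$, we have $\zeta\lesssim1$, and the claim follows.
\end{proof}

We work on this event from now on. It gives $\delta_{\omega,4s}\lesssim\nu$, so Lemma \ref{lem:exchange} completes the proof of Theorem \ref{thm:gauss}(a). For the same reason, $O(p)$ measurements suffice for the modified rule of Proposition \ref{prop:repair}.

\subsection{Performance Guarantees}
To reach the optimal exponent we treat the first dropped atom separately. In this subsection $g_j=w_j$ for the surrogate.

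\begin{lemma}\label{lem:first}
Consider the surrogate or a skipping rule. Let $S$ be admissible and $D=S\setminus Q\neq\emptyset$. Let $j_1$ be the first atom of $D$ in the list, $\tau$ its score, and $D'=D\setminus\{j_1\}$. There is a set $F$ disjoint from $S$, with all scores at least $\tau$, such that $\omega(D')<\omega(F)\leq2s$.
\end{lemma}
\begin{proof}
Let $l=j_1$ for a skipping rule, and let $l$ be the first rejected atom for the surrogate. Let $B$ consist of $l$ and the atoms kept before $l$. Then $\omega(S)\leq s<\omega(B)\leq2s$, no atom of $B$ comes after $j_1$, and $B\cap S\subseteq S\setminus D'$. Take $F=B\setminus S$.
\end{proof}

\begin{proof}[Proof of the upper bounds in Theorem \ref{thm:gauss}(b) and (c)]
Let $\|\vxi\|_*=\max_{\omega(T)\leq2s}\|\vxi_T\|_2$. For $n\geq1$, write $\va=\va^n$, $\vxi=\vxi^n$ and $\vxi'=\vxi^{n+1}$. Apply Lemma \ref{lem:first} to $S=\operatorname{supp}(\x)$ and put $u=\omega(F)\in[1,2s]$. If $D=\emptyset$, the terms below that involve $D$ are simply absent. Since $\va_F=\vxi_F$,
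\begin{equation}\label{tau}
\tau\max_{j\in F}\sqrt{g_j}\leq\|\vxi\|_\infty,\qquad \tau\sqrt{g(F)}\leq\|\vxi\|_*.
\end{equation}
By \eqref{noise} and \eqref{split}, $\vxi'=\G(\va_D-\vxi_{S\cup Q})$. We apply Lemma \ref{lem:scales} separately to $\va_{\{j_1\}}$, $\va_{D'}$ and $\vxi_{S\cup Q}$, and obtain
\begin{equation}\label{rec}
\|\vxi'\|_\infty\lesssim\mu\|\va_D\|_2+\sqrt{u^\theta/m}\,\|\va_{D'}\|_2+\nu\|\vxi\|_*,\qquad
\|\vxi'\|_*\lesssim\nu\big(\|\va_D\|_2+\|\vxi\|_*\big).
\end{equation}

For (b), let $Z=\|\vxi\|_\infty+p^{-1/6}\|\vxi\|_*$, and define $Z'$ from $\vxi'$ in the same way. As $1/2\leq\theta<1$, we have $pu/s\lesssim u^\theta\lesssim p\sqrt{u/s}$. If some $j\in F$ has $g_j=p^{2/3}$, then $\tau\leq p^{-1/3}Z$ by \eqref{tau}. Otherwise $g(F)\geq pu/s$, and \eqref{tau} gives $\tau\sqrt{u/s}\leq p^{-1/3}Z$. In both cases
$$
\tau\leq Z,\qquad \tau u^\theta\lesssim p^{2/3}Z.
$$
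Also $g(D')\leq|D'|+pu/s\lesssim u^\theta$. Hence
$$
\|\va_{D'}\|_2^2\lesssim\tau^2u^\theta,\qquad \|\va_D\|_2^2\lesssim\tau^2p^{2/3}+\tau^2u^\theta\lesssim p^{2/3}Z^2.
$$
Substituting in \eqref{rec} and using $\log s\lesssim p^{2/3}$ gives $Z'\lesssim(p^{2/3}/\sqrt m)Z$.

For (c), let $Z=\|\vxi\|_\infty+s^{-1/4}\|\vxi\|_*$. Now \eqref{tau} gives $|a_{j_1}|\leq\sqrt s\|\vxi\|_\infty$ and $\|\va_{D'}\|_2\leq\tau\sqrt u\leq\|\vxi\|_*$. Substituting in \eqref{rec} gives $Z'\lesssim(\mu\sqrt s+\nu s^{1/4})Z$.

In each case $Z'\leq Z/2$ when $K$ is large. By \eqref{split}, $\|\x-\x^n\|_2$ is at most a multiple of $Z$ that does not depend on $n$, so $\x^n\to\x$.
\end{proof}

\subsection{Lower Bounds}
We construct sets of iterates that stay away from the signal and that the iteration cannot leave. Let $\kappa\in(0,1/4)$ be a small constant, to be fixed in Lemma \ref{lem:trap}. Hidden constants do not depend on $\kappa$, and $s$ is large in terms of $\kappa$. Put
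$$
k=\lfloor\kappa p\rfloor,\quad \lambda=\sqrt{k/m},\quad \varepsilon=\kappa^{2(1+\alpha)},\quad d=\lfloor(\varepsilon s/2)^\theta\rfloor,\quad H=\{h:\varepsilon s/2\leq w_h\leq\varepsilon s\}.
$$
Then $\lambda\leq\sqrt{2\kappa}$, $\mu=o(\lambda)$, $\kappa^2p\lesssim d\leq k$ and $\omega([k])\leq\kappa^{1+\alpha}s\leq s/4$. The set $H$ is disjoint from $[k]$. Consecutive values of $w_j$ differ by at most one, so $|H|\geq\varepsilon s/2-1$. Lemma \ref{lem:scales} gives
\begin{equation}\label{two}
\|\G_{T\times T}\|_2\lesssim\begin{cases}\sqrt\kappa\,\lambda&\text{if $T$ is $2\varepsilon s$-small},\\ \lambda&\text{if $T\setminus[k]$ is $4\varepsilon s$-small}.\end{cases}
\end{equation}
For $h\in H$ and $i\neq h$, define
$$
J=\{j\in[k]\setminus\{i\}:G_{ij}G_{jh}>0\},\qquad \vb=(\G\one_h)_J,\qquad \vs=\sum_{j\leq d}\operatorname{sign}(G_{hj})\one_j .
$$
By \eqref{two}, $\|\vb\|_2\lesssim\lambda$.

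\begin{lemma}\label{lem:align}
With high probability, $G_{1h}\leq-\mu$ for some $h\in H$, and for all $h\in H$ and $i\neq h$,
\begin{align}
(\G\vb)_i&\geq\lambda^2/100,& |(\G\vb)_j|&\lesssim\mu\quad(j\neq i,h),\label{alignb}\\
(\G\vs)_h&\geq d/(100\sqrt m),& |(\G\vs)_j|&\lesssim\mu\sqrt d\quad(j\neq h).\label{aligns}
\end{align}
\end{lemma}
\begin{proof}
When conditioning on one or two columns we may assume, by Lemma \ref{lem:scales}, that their Gram matrix is $\I+o(1)$. Given the column $A_1$, the events $G_{1h}\leq-\mu$ for $h\in H$ are independent and have probability $s^{-1/2+o(1)}$. This proves the first claim.

Given $A_i$ and $A_h$, the pairs $\sqrt m(G_{ij},G_{jh})$ for $j\in[k]\setminus\{i\}$ are independent centered Gaussian vectors with covariance $\I+o(1)$. Each has both coordinates above one with probability at least $1/50$. By Hoeffding's inequality, at least $k/100$ of them do, except with probability exponentially small in $k$. This gives the lower bound in \eqref{alignb}. The lower bound in \eqref{aligns} follows in the same way.

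For the upper bounds, let $\z=\vb$ and let $\Pi$ project onto the span of $A_i,A_h$, or let $\z=\vs$ and let $\Pi$ project onto the span of $A_h$. In either case $\z$ is determined by the vectors $\Pi A_l$, $l\in[N]$. For $j$ as in the statement, let $\z'=\z-z_j\one_j$. Then
$$
(\G\z)_j=G_{jj}z_j+\langle\Pi A_j,\A\z'\rangle+\langle(\I-\Pi)A_j,\A\z'\rangle .
$$
Given $\Pi A_j$ and the other columns, the last term is a centered Gaussian of variance at most $\|\A\z'\|_2^2/m$. So, except with probability $N^{-4}$, it is $O(\mu\|\A\z'\|_2)$ and $\|\Pi A_j\|_2\lesssim\mu$. Lemma \ref{lem:scales} gives $|G_{jj}|\lesssim\mu$ and $\|\A\z'\|_2\lesssim\|\z\|_2$. Hence $|(\G\z)_j|\lesssim\mu\|\z\|_2$. A union bound over $h,i,j$ finishes the proof.
\end{proof}

The rest of the argument is deterministic, which is why the rule may depend on $\A$. We need a way to use up a prescribed part of the budget with few atoms.

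\begin{lemma}\label{lem:fill}
For $r\in[s/4,s]$ and any atoms $i,h$, there is a set $C'$ of three atoms, disjoint from $[k]\cup\{i,h\}$, with $r-1<\omega(C')\leq r$.
\end{lemma}
\begin{proof}
Every interval $(v-1,v]$ with $1\leq v\leq s/2$ contains some $w_j$. Choose a first atom other than $i,h$ with $w_j=r/4+O(1)$. Choose three candidates for the second atom, other than $i,h$, whose values $w_j=r/3+O(1)$ are at least two apart. Each candidate can be completed by a third atom with $w_j=5r/12+O(1)$. The three completing atoms are distinct, so one of them differs from $i$ and $h$. All these atoms have $w_j\geq s/20>w_k$.
\end{proof}

In the first construction, one atom $i$ shuts out $h$. Given $h\in H$ and $i\neq h$, use Lemma \ref{lem:fill} to choose $C=J\cup C'$ with
$$
s-1<\omega(C)+\max\{w_i,w_h\}\leq s.
$$
Then $C\cup\{i\}$ and $C\cup\{h\}$ are admissible, but $C\cup\{i,h\}$ is not. For $t,M>0$, take the signal $\x=M\one_C+t\one_h$. Call an admissible set $Q$ \emph{blocked} if
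$$
C\subseteq Q,\qquad h\notin Q,\qquad \omega\big(Q\setminus(C\cup\{i\})\big)\leq2\varepsilon s.
$$
Let $\mathcal U$ be the set of vectors $M\one_C+t(\vb+\z)$, where $\z$ is real, is supported on a blocked set, and has $\|\z\|_2\leq\kappa^{1/3}\lambda$. It is a nonempty subset of $\Sp$ at distance at least $t$ from $\x$.

\begin{lemma}\label{lem:trap}
Let $\kappa$ be sufficiently small in terms of $\alpha$. If $\x^n\in\mathcal U$, then $\vxi=\vxi^{n+1}$ satisfies
\begin{equation}\label{trap}
\|\vxi\|_\infty\leq t,\qquad \xi_i\leq t\Big(G_{ih}-\frac{3\lambda^2}{400}\Big),\qquad |\xi_j|\leq t\Big(O(\mu)+\frac{\lambda^2}{400}\Big)\quad(j\neq i,h).
\end{equation}
If in addition $Q(\va^{n+1})$ is blocked, then $\x^{n+1}\in\mathcal U$.
\end{lemma}
\begin{proof}
We have $\vxi/t=\G\one_h-\G\vb-\G\z$ and $\|\G\one_h\|_\infty\lesssim\mu$. By \eqref{two}, $\|\G\vb\|_\infty\lesssim\lambda^2\leq2\kappa$ and $\|\G\z\|_\infty\lesssim\kappa^{1/3}\lambda^2$. For small $\kappa$, the last quantity is at most $\lambda^2/400$, and \eqref{trap} follows from \eqref{alignb}.

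If $Q=Q(\va^{n+1})$ is blocked, then $\x^{n+1}=M\one_C+\vxi_Q=M\one_C+t(\vb+\z')$, where
$$
\z'=(\G\one_h)_{Q\setminus J}-\big(\G(\vb+\z)\big)_Q .
$$
The set $(Q\setminus J)\cup\{h\}$ is $2\varepsilon s$-small. So \eqref{two} gives $\|\z'\|_2\lesssim\sqrt\kappa\lambda+\lambda^2\lesssim\sqrt\kappa\lambda$. For small $\kappa$ this yields $\|\z'\|_2\leq\kappa^{1/3}\lambda$.
\end{proof}

The bounds in \eqref{trap} do not depend on $M$. Taking $M$ large therefore places $C$ at the head of the list at every step.

\begin{proof}[Proof of the lower bound in Theorem \ref{thm:gauss}(c)]
Take $i=1$, $t=1$ and $h\in H$ with $G_{1h}\leq-\mu$. If $\x^n\in\mathcal U$, then by \eqref{trap} the score of atom $1$ is at least $\mu+3\lambda^2/400$, while that of $h$ is at most $2/\sqrt{\varepsilon s/2}$. The hypothesis on $m$ implies that $\mu\geq1/\sqrt{2cs}$ or $\lambda^2\geq\kappa/(4c\sqrt s)$. For small $c$, atom $1$ therefore precedes $h$. The kept initial segment $Q$ contains $C$, cannot contain $h$, and has $\omega(Q\setminus C)<w_h+1\leq2\varepsilon s$. It is blocked, so iterates that start in $\mathcal U$ remain there.
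\end{proof}

\begin{proof}[Proof of the lower bound in Theorem \ref{thm:gauss}(b)]
Let $m\leq cp^{4/3}$ with $c\leq1$, so that $\mu=o(\lambda^2)$. Given a sorting rule, let $i$ be an atom of smallest level, and fix any $h\in H$.

\emph{Case 1: $\gamma_h>400\gamma_i/\lambda^2$.} Then $i\neq h$, and we use the first construction with $t=200\gamma_i/\lambda^2$. If $\x^n\in\mathcal U$, then \eqref{trap} shows that $\va=\va^{n+1}$ satisfies
$$
|a_i|\geq\big(\tfrac32-o(1)\big)\gamma_i,\qquad |a_h|\leq2t<\gamma_h,\qquad |a_j|\leq\big(\tfrac12+o(1)\big)\gamma_i\quad(j\notin C\cup\{i,h\}).
$$
By \eqref{level}, $Q(\va)\supseteq C\cup\{i\}$. Hence $h\notin Q(\va)$, and the budget left after $C\cup\{i\}$ is less than $w_h+1\leq2\varepsilon s$. So $Q(\va)$ is blocked, and iterates that start in $\mathcal U$ remain there.

\emph{Case 2: $\gamma_h\leq400\gamma_i/\lambda^2$.} Now $h$ will shut out the first $d$ atoms. By Lemma \ref{lem:fill}, choose a set $C$ of three atoms outside $[k]\cup\{h\}$ such that $B=C\cup\{h\}$ has $s-1<\omega(B)\leq s$. Since $\omega([d])\leq\varepsilon s/2\leq w_h$, the signal $\x=M\one_C+t\vs$ lies in $\Sp$. Let
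$$
\mathcal V=\big\{M\one_C+t\vv:\ \operatorname{supp}(\vv)\subseteq B,\ \|\vv\|_2\leq2\|(\G\vs)_B\|_2\big\}.
$$
This is a nonempty subset of $\Sp$ at distance at least $t\sqrt d$ from $\x$. Lemma \ref{lem:scales} gives $\|(\G\vs)_B\|_2\lesssim d/\sqrt m\lesssim\sqrt d$ and $\|\G\vv\|_\infty\lesssim\mu\|\vv\|_2$.

If $\x^n\in\mathcal V$, then $\va=\va^{n+1}=\x+t(\G\vs-\G\vv)$. By \eqref{aligns}, there is a constant $K_0$ with
$$
|a_h|\geq\frac{td}{200\sqrt m},\qquad |a_j|\leq K_0t(1+\mu\sqrt d)\quad(j\notin B).
$$
Choose $t$ so that the second bound equals $\gamma_i/2$. Then
$$
\frac{|a_h|}{\gamma_i}\gtrsim\frac{d}{\sqrt m+\sqrt{d\log s}}\gtrsim\kappa^2p^{1/3},\qquad\text{whereas}\qquad \frac{\gamma_h}{\gamma_i}\lesssim\frac{m}{\kappa p}\leq\frac c\kappa\,p^{1/3}.
$$
If $c$ is a sufficiently small multiple of $\kappa^3$, then $|a_h|>\gamma_h$. For large $M$, property \eqref{level} gives $Q(\va)\supseteq B$, and no further atom fits. Thus $\x^{n+1}=M\one_C+t\vv'$ with $\vv'=(\G\vs-\G\vv)_B$. Since $\mu=o(1)$, we have $\|\vv'\|_2\leq2\|(\G\vs)_B\|_2$. Iterates that start in $\mathcal V$ therefore remain there.
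\end{proof}

\subsection{A Fixed Signal and the Zero Start}
The preceding lower bounds choose the signal and the starting point after seeing $\A$. For the surrogate with $\omega_j=\sqrt j$, neither choice is needed in the following range of $m$.

\begin{prop}\label{prop:zero}
Let $\alpha=1$ and $s=2N$, and suppose that $m/\sqrt s\to\infty$ and $m/s\to0$. Let $\x=\one_{N-1}+\one_N$, $\y=\A\x$ and $\x^0=\bm0$. With high probability, the surrogate gives $\|\x-\x^n\|_2\geq1$ for all $n$, while the exact rule gives $\x^n\to\x$.
\end{prop}
\begin{proof}
The claim about the exact rule is Theorem \ref{thm:gauss}(a). Let $S=\{N-1,N\}$. For a small constant $\beta>0$, put $u=\beta^2s$, $\ell=\lfloor\beta s/m\rfloor$ and $L=\{2,\dots,\ell+1\}$. Then $\ell\to\infty$, and $\omega(L)\leq\ell^2\leq u$ for large $s$. Let $\eta$ be the largest value of $\|\G_{T\times T}\|_2$ over $2u$-small sets. By Lemma \ref{lem:scales}, $\eta^2\lesssim\beta\sqrt s/m=o(1)$. The columns in $L$ are independent of those in $S$. So with high probability $\|(\G\x_D)_L\|_2\geq\frac12\sqrt{\ell/m}$ for each of the three nonempty sets $D\subseteq S$.

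We show by induction that $\x-\x^n=\x_D-\vv$, where $D$ is the set of dropped atoms and
$$
D\neq\emptyset,\qquad \omega(\operatorname{supp}(\vv)\setminus S)\leq u,\qquad \|\vv\|_2\leq2\eta.
$$
For $n=0$ take $D=S$ and $\vv=\bm0$. Given the claim at step $n$, we have $\|\x-\x^n\|_2\leq2$. Thus $\vxi=\vxi^{n+1}$ satisfies $\|\vxi_T\|_2\leq2\eta$ whenever deleting at most two atoms from $T$ brings $\omega(T)$ to at most $u$. In particular, both atoms of $S$ have scores between $1/\sqrt s$ and $2/\sqrt s$. For small $\beta$,
$$
\|\vxi_L\|_2\geq\tfrac12\sqrt{\ell/m}-2\eta^2\geq\big(\tfrac13\sqrt\beta-O(\beta)\big)\frac{\sqrt s}{m}>\frac{2\ell}{\sqrt s}\geq2\sqrt{\omega(L)/s}.
$$
Some atom of $L$ therefore precedes both atoms of $S$. It has $w_j\geq2$, and $\omega(S)=s-1$, so the kept segment $Q$ misses an atom of $S$.

It follows that all scores on $Q$ are at least $1/\sqrt s$. If $\omega(Q\setminus S)>u$, a minimal subset $T\subseteq Q\setminus S$ with $\omega(T)>u$ would satisfy $4\eta^2\geq\|\vxi_T\|_2^2\geq\beta^2$, which is false for large $s$. Hence $\omega(Q\setminus S)\leq u$ and $\|\vxi_Q\|_2\leq2\eta$. By \eqref{split}, this completes the induction.
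\end{proof}

\section{Conclusion and Future Directions}
With unit step size and a strict budget, the guarantees for IHWT depend on the quality of the projection in a way that no sorting key can reproduce. We found the exact loss in the restricted isometry threshold, and the order of the loss in Gaussian measurements for the weights $j^{\alpha/2}$ with $0<\alpha\leq1$. These are worst-case statements. They do not conflict with the good performance reported in \cite{Jo} on decaying power law signals, and Proposition \ref{prop:repair} offers an inexpensive safeguard in practice.

We leave three questions open.
\begin{enumerate}
\item The lower bound in Theorem \ref{thm:gauss}(b) uses a chosen starting point. Does every sorting rule still need $\Omega(p^{4/3})$ measurements when $\x^0=\bm0$?
\item What is the optimal exponent for sorting rules when $\alpha>1$?
\item Can a matrix adapted to the weights, or a different choice of step sizes, let a sorting rule succeed with $O(p)$ measurements?
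\end{enumerate}

\end{document}
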